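# The price of not knowing the approximation ratio in combinatorial bandit prediction

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how to convert an offline approximation algorithm into a bandit algorithm when its ratio $\alpha$ is unknown. The adversary is oblivious and a barycentric spanner is given. If the offline algorithm is a black box called polynomially often, not knowing $\alpha$ changes the exponent of the regret. On families of sets of equal size, regret $\tilde O(\sqrt T)$ with exact oracles forces $(1+\delta)$-regret $\tilde\Omega(T^{3/4})$ with $(1+\delta)$-approximate oracles, for every fixed $\delta\in(0,1]$. We give a matching algorithm. A relaxation removes this trade-off: a single conversion has $\alpha$-regret $O((\alpha T)^{2/3})$ for every $\alpha$, and regret $\tilde O(\sqrt T)$ on such families when $\alpha=1$. The first bound improves the $O(\alpha T^{2/3})$ bound of Nagaura, Hatano and Takimoto. For $\alpha\ge1+\delta$, it is optimal among conversions that see the relaxation only through an LP solver and make a number of calls subexponential in the dimension.

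## 1. Introduction

In combinatorial bandit prediction, a player repeatedly selects an object such as a subset or a spanning tree and learns only its total cost. The objects form a finite set $C\subset\mathbb R^n_+$. An oblivious adversary fixes $s_1,\dots,s_T\in\mathbb R^n_+$, normalized so that $c^\top s_t\le1$ for all $c\in C$. Trial $t$ has two steps.

1. The player picks $c_t\in C$, possibly at random.
2. The player pays $l_t=c_t^\top s_t$ and sees only this number.

A player who relies on an $\alpha$-approximation algorithm is judged by
$$\alpha\text{-regret}=\mathbb E\Big[\sum_{t=1}^T l_t\Big]-\alpha\min_{c\in C}\sum_{t=1}^T c^\top s_t .$$

Given a $\beta$-barycentric spanner, Kakade et al. [13], Garber [7] and Hazan et al. [10] obtain $\alpha$-regret of order $T^{2/3}$ from any approximation algorithm. Nagaura, Hatano and Takimoto [19] assume that the algorithm is based on a relaxation, and prove $(\alpha+\epsilon)$-regret $O((\alpha+\epsilon)\beta nT^{2/3})$. They point out that their player need not know $\alpha$, and they ask whether $\sqrt T$ is attainable.

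In this paper we determine what it costs not to know $\alpha$, with and without a relaxation. Call $C$ *homogeneous* if some positive weighting gives all decisions the same weight, as for $k$-sets, permutations and spanning trees. On such sets an exact oracle yields regret $\tilde O(\sqrt T)$ [11, 12]. One might hope for a single conversion that gives $\sqrt T$ when the oracle happens to be exact and $T^{2/3}$ otherwise. We show that this is impossible with a black box and possible with a relaxation.

In the unconditional lower bounds below, $\alpha\ge1+\delta$ for a fixed $\delta>0$, the dimension is large, and at most $e^{\delta^2n/192}$ oracle calls are made.

- **Black box.** Regret $N\ge n$ with exact oracles on homogeneous sets forces $\alpha$-regret $\Omega(\min\{T,\alpha\beta n^{3/2}T/\sqrt N\})$ (Theorem 4.5). The hard instances have a decision of zero loss, so passing to $(\alpha+\epsilon)$-regret does not help. The bound is tight up to a constant factor when $\beta n^{3/2}\sqrt{T\ln T}\le N\le\min\{n(\beta T)^{2/3},T/2\}$ (Theorem 4.1).
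- **Access to the code.** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the same trade-off between exponents holds for polynomial-time players that have full descriptions of $C$ and of the approximation algorithm (Theorem 4.7).
- **Relaxation.** Without knowing $\alpha$, one can achieve $\alpha$-regret $O(n(\alpha\beta T)^{2/3})$ together with regret $\tilde O(\sqrt T)$ in the exact homogeneous case (Theorem 4.2). If the relaxation is accessed only through an LP solver, the first bound is optimal in $n,\alpha,\beta$ and $T$, even when $\alpha$ is known (Theorem 4.8).

**Table 1.** Dependence on $\alpha$ and $T$ when $\alpha$ is unknown, omitting logarithms.

| conversion | regret, exact homogeneous case | $\alpha$-regret |
|---|---|---|
| relaxation [19] (with $\alpha+\epsilon$ for $\alpha$) | $T^{2/3}$ | $\alpha T^{2/3}$ |
| black box, $\sqrt T\le N\le T^{2/3}$ | $N$ | $\alpha T/\sqrt N$ (tight) |
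| black box, $N=\sqrt T$ | $\sqrt T$ | $\alpha T^{3/4}$ (tight) |
| relaxation, this paper | $\sqrt T$ | $(\alpha T)^{2/3}$ (tight with an LP solver) |

**Other related work**

Metarounding is due to Carr and Vempala [3]. Fujita et al. [6] and Mitsuboshi et al. [18] give versions that need no knowledge of $\alpha$. Pareto frontiers for other adaptation problems in bandits appear in [15, 17, 20]. We know of no earlier lower bound for adapting to an approximation ratio.

Kakade et al. [13] show that a black-box bandit conversion can fail when no spanner is given. Our construction also keeps a good decision hidden, but does so in the presence of a spanner. It uses the costly observations familiar from label-efficient prediction and partial monitoring [4, Chapter 6].

Our algorithms borrow the infeasible projections of [13, 10], the exploration step of [13, 19], exponential weights as in [5, 11, 12], and the idea of testing and then switching from [2]. Encoding NP witnesses by list-decodable codes follows [14].

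## 2. Preliminaries

### 2.1 Notations

We write $x(i)$ for a coordinate of $x$, $e_i$ for a unit vector, and $\|\cdot\|$ for the Euclidean norm. The Euclidean projection onto $X$ is $\Pi_X$. Let $S_t=s_1+\dots+s_t$, and let $c^*$ minimize $c^\top S_T$ over $C$. The symbol $\mathbb E_t$ denotes expectation given everything before the random play of trial $t$. The notations $\tilde O$ and $\tilde\Omega$ hide factors polynomial in $n,\beta$ and $\log T$. We assume $n\ge2$ and $T\ge3$.

### 2.2 Definitions

**Definition 2.1** (Spanner [1]). Let $\beta\ge1$. A basis $q_1,\dots,q_n\in C$ of $\mathbb R^n$ is a *$\beta$-barycentric spanner* if all coefficients of every $c\in C$ in this basis lie in $[-\beta,\beta]$.

**Definition 2.2** (Oracles). A map $A:\mathbb R_+^n\to C$ is an *$\alpha$-oracle* if $w^\top A(w)\le\alpha\min_{c\in C}w^\top c$ for all $w$. It is *exact* if $\alpha=1$. For a polytope $P$ with $C\subset P\subset\mathbb R^n_+$, it is an *$\alpha$-oracle based on $P$* if $w^\top A(w)\le\alpha\min_{x\in P}w^\top x$ for all $w$.

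**Definition 2.3** (Homogeneous set). A set is *homogeneous* if it lies in a hyperplane $\omega^\top x=1$, where all coordinates of $\omega$ are positive. If $C$ is known to be homogeneous, we can make $P$ homogeneous by adding this equation.

**Definition 2.4** (Conversions). A *black-box conversion* receives $n,T,\beta$, a $\beta$-barycentric spanner and access to $A$. It may play spanner elements and oracle answers, which are the vectors it knows to be feasible. A *relaxation-based conversion* also receives $P$. Neither receives $\alpha$.

For a black-box conversion and fixed $n,T,\beta$, let $R(\alpha)$ be its worst-case $\alpha$-regret over all instances with an $\alpha$-oracle. Let $R_{\rm ex}$ be its worst-case regret over homogeneous sets with an exact oracle. Thus $0\le R_{\rm ex}\le R(1)$.

We measure complexity by oracle calls. "Polynomially many" means polynomial in $n,T,\beta$ and a given bound on the bit length of the spanner and the oracle answers. The remaining work consists of linear algebra, sampling and convex programs, which we treat as solved exactly.

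## 3. Algorithms

In this section we use spanner coordinates, as in [19]. With $Q=(q_1,\dots,q_n)$, replace each decision $c$ by $Q^{-1}c$ and each loss vector $s$ by $Q^\top s$, keeping the same names. Inner products are unchanged. The spanner becomes $e_1,\dots,e_n$, so $s_t\in[0,1]^n$. Decisions lie in $[-\beta,\beta]^n$ and have norm at most $\rho=\beta\sqrt n$.

Loss vectors and legal queries lie in the cone $W=Q^\top\mathbb R^n_+$. Define
$$\mathcal U=\{u:\ w^\top u\ge w^\top A(w)\text{ for all }w\in W\}.$$
This set does not depend on $\alpha$, and it contains $\alpha C$. If $A$ is based on $P$, it contains $aP$ for every $a\ge\alpha$.

We use two subroutines. Put $\xi=1/(nT^2)$. The routine $\mathrm{Proj}(y)$, given in Proposition 1 of the appendix, returns a point $x$ and a distribution $\mu$ on playable decisions, with mean $\bar c$, such that
$$\bar c^\top s\le x^\top s\quad(s\in W),\qquad \|x-u\|^2\le\|y-u\|^2+\xi\quad(u\in\mathcal U).\tag{1}$$

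The routine $\mathrm{Play}(\mu,\gamma)$ explores with probability $\gamma$: it plays a uniformly random $e_i$ and returns $g_t=(n/\gamma)l_te_i$. Otherwise it plays a sample from $\mu$ and returns $g_t=0$. Direct calculation gives
$$\mathbb E_t g_t=s_t,\qquad \mathbb E_t\|g_t\|^2\le n^2/\gamma,\qquad \mathbb E_t l_t\le\gamma+\bar c^\top s_t.\tag{2}$$

For a parameter $1\le N\le T/2$, write $\gamma=N/T$ and $\Gamma=nT/\sqrt N$. Then $\Gamma^2=Tn^2/\gamma$.

The first algorithm tries all scales of $\alpha$ in parallel, with a common exploration rate.

**Algorithm 1** (black box, parameter $N$)

1. For $k=0,\dots,\lceil\log_2T\rceil$, set $y_1^k=0$ and $\eta_k=2^k\rho/\Gamma$.
2. For $t=1,2,\dots$:
   - (a) Let $(x_t^k,\mu_t^k)=\mathrm{Proj}(y_t^k)$, and let $\bar c_t^k$ be the mean of $\mu_t^k$.
   - (b) Define probabilities $\pi_t(k)\propto2^{-k}\exp\big(-\sum_{r<t}g_r^\top\bar c_r^k/(\beta\Gamma)\big)$.
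   - (c) Let $g_t=\mathrm{Play}(\sum_k\pi_t(k)\mu_t^k,\gamma)$ and $y_{t+1}^k=x_t^k-\eta_kg_t$.

**Lemma 3.1.** *On any sequence of at most $T$ trials, Algorithm 1 has $\alpha$-regret at most $N+5\alpha\rho\Gamma$.*

*Proof.* The claim is trivial if $\alpha>T$. Otherwise choose $k$ with $\alpha\le2^k<2\alpha$. Let $u=\alpha c$ for any $c\in C$. By (1),
$$\|y^k_{t+1}-u\|^2\le\|y^k_t-u\|^2+\xi-2\eta_kg_t^\top(x_t^k-u)+\eta_k^2\|g_t\|^2 .$$
Summing over $t$ and using (1) and (2), we obtain
$$\mathbb E\sum_t s_t^\top(\bar c_t^k-u)\le\frac{\alpha^2\rho^2+T\xi}{2\eta_k}+\frac{\eta_k\Gamma^2}{2}\le2\alpha\rho\Gamma .$$

The vector $g_t$ has at most one nonzero coordinate. Hence $|g_t^\top\bar c_t^j|\le\beta\|g_t\|\le\beta n/\gamma\le\beta\Gamma$ for all $j$. Also $\pi_1(k)\ge2^{-k-1}$. The second-order bound for exponential weights therefore gives
$$\mathbb E\sum_t s_t^\top\Big(\sum_j\pi_t(j)\bar c_t^j-\bar c_t^k\Big)\le\beta\Gamma(k+1)\ln2+\frac{\beta^2\Gamma^2}{\beta\Gamma}\le3\alpha\rho\Gamma,$$
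where we used $k+1\le2^k<2\alpha$. Exploration adds at most $\gamma T=N$. □

With a relaxation, a failure to round $ax$ for some $x\in P$ proves that $\alpha>a$. The second algorithm raises its exploration rate only after such a failure. Let $\mathcal B=P\cap[-\beta,\beta]^n$.

**Algorithm 2** (relaxation)

1. Set $x_1=e_1$ and $a=1$. If at any moment $n(a\beta T)^{2/3}>T$, play $e_1$ in all remaining trials.
2. For $t=1,2,\dots$:
   - (a) Compute $(x',\mu_t)=\mathrm{Proj}(ax_t)$. If $\|x'-ax_t\|^2>\xi$, increase $a$ by $1/T$ and repeat. Call the final value $a_t$.
   - (b) Set $\gamma_t=n(a_t\beta T)^{2/3}/T$ and $\eta_t=\beta^2(a_t\beta T)^{-2/3}$.
   - (c) Let $g_t=\mathrm{Play}(\mu_t,\gamma_t)$ and $x_{t+1}=\Pi_{\mathcal B}(x_t-\eta_ta_tg_t)$.

**Lemma 3.2.** *On any sequence of at most $T$ trials, Algorithm 2 has $\alpha$-regret at most $8n(\alpha\beta T)^{2/3}$.*

*Proof.* If $a\ge\alpha$, then $ax_t\in\mathcal U$, and step (a) succeeds by (1) with $u=ax_t$. So $a\le\alpha+1/T$ at all times. Put $X=n((\alpha+1/T)\beta T)^{2/3}$. If $X>T$, the claim is trivial. Otherwise the algorithm never gives up, and $\gamma_t\le X/T$.

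Since $\|s_t\|\le\sqrt n$, (1) and (2) give $\mathbb E_tl_t\le\gamma_t+a_tx_t^\top s_t+1/T$. For $c\in C$ we also have $a_tc^\top s_t\le\alpha c^\top s_t+1/T$. Thus the $\alpha$-regret against $c$ is at most
$$2+X+\mathbb E\sum_ta_tg_t^\top(x_t-c).$$
The step sizes are nonincreasing and $\mathcal B$ has diameter at most $2\rho$. The usual telescoping argument gives
$$\sum_ta_tg_t^\top(x_t-c)\le\frac{2\rho^2}{\min_t\eta_t}+\sum_t\frac{\eta_ta_t^2\|g_t\|^2}{2}.$$
The first term is at most $2X$. The $t$-th summand has conditional expectation at most $\eta_ta_t^2n^2/(2\gamma_t)=\gamma_t/2$. The total is at most $2+3.5X\le8n(\alpha\beta T)^{2/3}$. □

Step (a) can instead call the metarounding algorithm of [6], with $a_t$ the maximum of $1$ and all rounding factors obtained so far. The same proof then gives $(\alpha+\epsilon)$-regret $O(n((\alpha+\epsilon)\beta T)^{2/3})$. This version needs one metarounding and one projection per trial, like the algorithm of [19].

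The third algorithm acts as though the oracle were exact until a test fails. It uses the routine $\mathrm{Sample}(G)$ of Proposition 2, which always returns a distribution $\nu$ on playable decisions. Let $\psi(x)\propto e^{-G^\top x}$ be a density on $\operatorname{conv}C$. If $C$ is homogeneous and $A$ is exact, then with probability at least $1-T^{-2}$,
$$\|\mathbb E_\nu c-\mathbb E_\psi x\|\le\frac1{nT},\qquad \mathbb E_\psi xx^\top\preceq\mathbb E_\nu cc^\top+\frac1{nT}I.\tag{3}$$
Put $N_0=\beta n^{3/2}\sqrt{T\ln T}$.

**Algorithm 3** (parameter $N_0\le N\le T/2$)

1. Set $\eta=\gamma/(n\rho^2)$, $H=(n\ln T+3)/\eta$, $G_0=0$ and $Y_0=v_0=0$.
2. For $t=1,\dots,T$:
   - (a) Let $\nu_t=\mathrm{Sample}(\eta G_{t-1})$, with mean $\bar c_t$. Play $c_t$ from $(1-\gamma)\nu_t+\gamma\,\mathrm{Unif}\{e_1,\dots,e_n\}$.
   - (b) Set $\Sigma_t=\mathbb E_tc_tc_t^\top$, $g_t=l_t\Sigma_t^{-1}c_t$ and $G_t=G_{t-1}+g_t$.
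   - (c) Set $Y_t=Y_{t-1}+g_t^\top\bar c_t-2\eta\,g_t^\top\Sigma_tg_t$.
   - (d) With a black box, set $v_t=G_t^\top A(\Pi_WG_t)$. With a relaxation, set $v_t=\min_{x\in\mathcal B}G_t^\top x$.
   - (e) If $Y_t>v_t+H$, give all remaining trials to a fresh copy of Algorithm 1 (black box) or Algorithm 2 (relaxation).

Since $\Sigma_t\succeq(\gamma/n)I$, we have
$$\|g_t\|\le\frac1{\eta\rho},\qquad\mathbb E_tg_t=s_t,\qquad\mathbb E_t\,g_t^\top\Sigma_tg_t\le n,\qquad\mathbb E_t\|g_t\|^2\le\operatorname{tr}\Sigma_t^{-1}\le\frac{n^2}\gamma .$$
The condition $N\ge N_0$ gives $H\le4N$ and $1/\eta\le N$. Also $2\eta nT\le2N$.

Let $\tau$ be a random time no later than the switch, such that $\{t\le\tau\}$ is determined before $c_t$ is drawn. The preceding facts give
$$\mathbb E\sum_{t\le\tau}l_t\le\mathbb EY_\tau+3N,\qquad\mathbb E\,G_\tau^\top c^*=\mathbb E\,S_\tau^\top c^*.\tag{4}$$

**Lemma 3.3.** *Let $\tau$ be the trial at which Algorithm 3 switches, or $T$ if it never does. Then $\mathbb E[\sum_{t\le\tau}l_t-\alpha S_\tau^\top c^*]$ is at most $9N$ with a relaxation, and at most $8N+4\alpha\rho\Gamma$ with a black box.*

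*Proof.* There was no switch at time $\tau-1$, so $Y_\tau\le Y_{\tau-1}+1/\eta\le v_{\tau-1}+5N$.

With a relaxation, $v_{\tau-1}\le G_{\tau-1}^\top c^*\le G_\tau^\top c^*+N$, and (4) gives the claim.

With a black box, let $w=\Pi_WG_t$ and $D_t=\|G_t-S_t\|$. Since $S_t\in W$, both $\|w-G_t\|$ and $\|w-S_t\|$ are at most $D_t$. Hence
$$v_t\le w^\top A(w)+\rho D_t\le\alpha w^\top c^*+\rho D_t\le\alpha S_t^\top c^*+2\alpha\rho D_t .$$
Doob's $L^2$ inequality gives $\mathbb E\max_{t\le\tau}D_t\le2\Gamma$. Now use $S_{\tau-1}^\top c^*\le S_\tau^\top c^*$ and (4). □

**Lemma 3.4.** *Suppose that $\alpha=1$ and $C$ is homogeneous. In the relaxation version, suppose also that $P$ is homogeneous. Then Algorithm 3 has regret at most $7N+1$.*

*Proof.* In the relaxation version, $C$ and $P$ have the same minimum in every direction of $W$. By homogeneity this holds in every direction, so $P=\operatorname{conv}C$. Thus in both versions $v_t=G_t^\top u$ for some $u\in\operatorname{conv}C$.

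Suppose that (3) holds in the first $t$ trials. Let $Z_r=\int_{\operatorname{conv}C}e^{-\eta G_r^\top x}dx$, using $(n-1)$-dimensional volume. The matrix on the right of (3) is at most $2\Sigma_r$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$,
$$\ln\frac{Z_r}{Z_{r-1}}\le-\eta g_r^\top\bar c_r+2\eta^2g_r^\top\Sigma_rg_r+\frac1T .$$
Hence $\ln(Z_t/Z_0)\le-\eta Y_t+1$.

For $u\in\operatorname{conv}C$, the set $(1-1/T)u+(1/T)\operatorname{conv}C$ has relative volume at least $T^{-n}$. On this set $\eta G_t^\top(x-u)\le2$. Hence $\ln(Z_t/Z_0)\ge-n\ln T-\eta G_t^\top u-2$. Combining the two bounds,
$$Y_t\le G_t^\top u+H\qquad\text{for all }u\in\operatorname{conv}C.$$
In particular, there is no switch at time $t$.

Let $\tau$ be the number of trials before the first failure of (3), or $T$ if there is none. By (4), these trials cost at most $S_T^\top c^*+7N$ in expectation. The others cost at most $T\Pr[\tau<T]\le1$. □

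## 4. Main Results

### 4.1 Upper bounds

**Theorem 4.1.** *For every $1\le N\le T/2$, there is a black-box conversion with polynomially many calls such that*
$$R(\alpha)\le9N+9\alpha\beta n^{3/2}T/\sqrt N\qquad\text{for all }\alpha\ge1 .$$
*If $N\ge N_0$, it also satisfies $R_{\rm ex}\le8N$.*

*Proof.* For $N<N_0$, use Algorithm 1. Otherwise use Algorithm 3. Given the switching time, the remaining loss vectors form a fixed sequence, so the bounds of Lemmas 3.1 and 3.3 against $c^*$ can be added. Lemma 3.4 bounds $R_{\rm ex}$.

By Proposition 1, $\|y_t^k-e_1\|\le1+T\eta_kn/\gamma$. Thus every use of Proj makes polynomially many calls. So does every use of Sample. □

**Theorem 4.2.** *There is a relaxation-based conversion with polynomially many calls whose $\alpha$-regret is $O(n(\alpha\beta T)^{2/3})$ for every $\alpha\ge1$. When $\alpha=1$ and $P$ is homogeneous, its regret is $O(\beta n^{3/2}\sqrt{T\ln T})$.*

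*Proof.* If $N_0>\min\{T/2,\ n(\beta T)^{2/3}\}$, Algorithm 2 alone meets both bounds. Otherwise use Algorithm 3 with $N=N_0$, and apply Lemmas 3.2–3.4. Algorithm 2 gives up once $a>\sqrt T$, if not earlier. So it uses Proj polynomially often, on inputs of polynomial norm. □

### 4.2 Lower bounds

We return to the original coordinates. Fix $\delta\in(0,1]$. Constants hidden in $\Omega$ depend only on $\delta$. Let $\alpha\ge1+\delta$ and $\kappa=\alpha/(1+\delta)$.

**Decisions.** Let $n=3m$ with $m$ even. Index the coordinates by $(i,\sigma)$, where $i\in[m]$ and $\sigma\in\{+1,-1,0\}$. Define
$$\begin{aligned}
\text{decoys}\quad&d_I=\kappa\sum_{i\in I}(e_{i,+1}+e_{i,-1})&&(I\subset[m],\ |I|=m/2),\\
\text{probes}\quad&p_{i,\sigma}=\beta^{-1}e_{i,\sigma}+\sum_{j\ne i}e_{j,0}&&(i\in[m],\ \sigma=\pm1),\\
\text{hidden decisions}\quad&h_z=\sum_ie_{i,z(i)}&&(z\in\{\pm1\}^m).
\end{aligned}$$
Let $C_0$ consist of the decoys and probes, and let $C_z=C_0\cup\{h_z\}$. By Proposition 3, $C_0$ is homogeneous and contains a $\beta$-barycentric spanner common to all $C_z$. We always supply this spanner. If $\alpha=1+\delta$ and $\beta=1$, every vector above is the indicator of an $m$-element set.

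**Losses.** Let $L\ge2$ be an even integer. Draw $J_1,\dots,J_T$ independently from $\{1,\dots,L-1\}$, with $\Pr[J_t=j]\propto\min\{j,L-j\}^2$. Put $\Delta=\min\{\beta/(2L),\,1/(2\kappa m)\}$. The *$z$-losses* are
$$s_t(i,\sigma)=\Delta\,\mathbf 1[\sigma\ne z(i)]\quad(\sigma=\pm1),\qquad s_t(i,0)=\frac{1/2+\Delta J_t/\beta}{m-1}.$$
Under these losses:

- $h_z$ costs $0$, and every other $h_{z'}$ costs at most $1/2$;
- every decoy costs $\ell=\frac14\min\{1,\kappa\beta m/L\}$;
- the probe $p_{i,\sigma}$ costs $\frac12+\frac\Delta\beta\big(J_t+\mathbf 1[\sigma\ne z(i)]\big)\in[\frac12,1]$.

Within $C_0$, therefore, only the expensive probes carry information about $z$.

The *reference losses* are defined in the same way, except that a fresh uniform $z$ is drawn in each trial. Write $\Pr_z$ and $\Pr_*$ for probabilities under the two kinds of losses.

The *$K$-run* of a player is its run, halted before feedback as soon as it selects a $(K+1)$-th probe or any hidden decision. Suppose that the player's input and oracles do not depend on $z$. Proposition 4 shows that every event $E$ of the $K$-run satisfies
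$$\Pr\nolimits_z[E]\le e^{8K/L^2}\sqrt{\Pr\nolimits_*[E]}.\tag{5}$$

**Oracles.** Say that $w\ge0$ *exposes* $z$ if $\alpha\,w^\top h_z<\min_Iw^\top d_I$. Fix an exact oracle $A_0$ for $C_0$. Let $A_z(w)=h_z$ if $w$ exposes $z$ and $w^\top h_z<w^\top A_0(w)$. Otherwise let $A_z(w)=A_0(w)$.

If $w$ exposes $z$, this answer is optimal in $C_z$. If not, then $w^\top A_0(w)\le\min_Iw^\top d_I\le\alpha w^\top h_z$. Hence $A_z$ is an $\alpha$-oracle for $C_z$.

**Lemma 4.3.** *From any $w\ge0$ one can compute in polynomial time a vector $y\in[-1,1]^m$ such that $y^\top z\ge\delta m/4$ for every $z$ exposed by $w$.*

*Proof.* Let $u_i=w(i,+1)+w(i,-1)$. Let $\theta$ be the $(m/2)$-th smallest $u_i$, and let $M$ be the sum of the $m/2$ smallest. Then $z$ is exposed exactly when $(1+\delta)w^\top h_z<M$. If $\theta=0$, nothing is exposed.

Otherwise, obtain $w'$ by scaling down each pair with $u_i>\theta$ until its sum is $\theta$. Put
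$$U=\tfrac12\sum_i\min\{u_i,\theta\}=\tfrac12(M+m\theta/2),\qquad y(i)=\frac{w'(i,-1)-w'(i,+1)}\theta .$$
Then $U\ge M$, $U\ge m\theta/4$ and $|y(i)|\le1$. For an exposed $z$,
$$U-\tfrac\theta2\,y^\top z=w'^\top h_z\le w^\top h_z<\frac U{1+\delta}\le\Big(1-\frac\delta2\Big)U .$$
Thus $y^\top z>\delta U/\theta\ge\delta m/4$. □

We say that a conversion is *within budget* if $n\ge1100/\delta^2$, $n$ is a multiple of $6$, and the conversion makes at most $e^{\delta^2n/192}$ calls. The bound on calls is needed only on the instances constructed here.

**Lemma 4.4.** *Let $K\ge m$, and let $L$ be the least even integer that is at least $46\sqrt{K/m}/\delta$. Then*
$$\ell=\Omega\big(\min\{1,\ \alpha\beta n^{3/2}/\sqrt K\}\big).$$
*Draw $z$ uniformly. Run a conversion that is within budget against the $z$-losses, with oracles that do not depend on $z$. With probability at least $3/4$, no query of the $K$-run has a positive part that exposes $z$.*

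*Proof.* The first claim follows from $L\le48\sqrt{K/m}/\delta$ and $\kappa\ge\alpha/2$.

Let $E_z$ be the event that the positive part of some query exposes $z$. Under the reference losses, the queries are independent of $z$. By Lemma 4.3 and Hoeffding's inequality, each exposes $z$ with probability at most $e^{-\delta^2m/32}$. There are at most $e^{\delta^2m/64}$ queries, so $\mathbb E_z\Pr_*[E_z]\le e^{-\delta^2m/64}$.

The choice of $L$ gives $8K/L^2\le\delta^2m/256$. By (5) and Jensen's inequality,
$$\mathbb E_z\Pr\nolimits_z[E_z]\le e^{\delta^2m/256-\delta^2m/128}\le\tfrac14 .\qquad\square$$

**Theorem 4.5.** *Let $\alpha\ge1+\delta$, and consider a black-box conversion within budget. There is an instance with an $\alpha$-oracle in which one decision has zero loss in every trial, while the conversion has expected total loss*
$$\Omega\left(\min\left\{T,\ \frac{\alpha\beta n^{3/2}\,T}{\sqrt{R_{\rm ex}+n}}\right\}\right).$$
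*If $\alpha=1+\delta$ and $\beta=1$, this holds even when all decision sets, including those defining $R_{\rm ex}$, are families of $(n/3)$-element subsets of $[n]$.*

*Proof.* Let $K=\lceil16R_{\rm ex}\rceil+m$, choose $L$ as in Lemma 4.4, and draw $z$ uniformly.

First run the conversion on $(C_0,A_0)$ with the $z$-losses. This set is homogeneous and its oracle is exact. The decoys are optimal in every trial, and each probe adds at least $1/4$ to the regret. So the expected number of probes is at most $4R_{\rm ex}$. By Markov's inequality, at most $K$ probes are played with probability at least $3/4$. In that case the $K$-run is the whole run. By Lemma 4.4, with probability at least $1/2$ no query of the whole run exposes $z$.

Now run the conversion on $(C_z,A_z)$ with the same losses and random bits. On that event the two runs coincide. The conversion never plays $h_z$ and pays at least $\ell T$. Its expected loss is therefore at least $\ell T/2$. By averaging, some fixed $z$ and fixed loss sequence attain this bound. □

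If the number of calls is polynomial, we may take $n=\Theta(\delta^{-2}\log T)$. Then $R_{\rm ex}=\tilde O(\sqrt T)$ forces $R(1+\delta)=\tilde\Omega(T^{3/4})$, which Theorem 4.1 matches.

The same theorem describes all attainable functions $R(\alpha)$.

**Corollary 4.6.** *For every black-box conversion within budget for $\delta=1$, there is $N\ge1$ such that*
$$R(\alpha)=\Omega\big(\min\{T,\ N+\alpha\beta n^{3/2}T/\sqrt N\}\big)\qquad\text{for all }\alpha\ge2 .$$

*Proof.* An exact oracle for $C$ is an $\alpha$-oracle for $C\cup\alpha^{-1}C$, and the spanner remains valid. The $\alpha$-regret on the larger set equals the regret on $C$. Hence $R(\alpha)\ge R(1)$.

Take $N=R(1)+n$. Theorem 4.5 accounts for the second summand. If $N\ge2n$, then $R(\alpha)\ge N/2$. If $N<2n$, the second summand is already at least $N/3$. □

With its learning rate optimized and $N=\gamma T$, bound (2) of [19] becomes $N+4(\alpha+\epsilon)\beta n^{3/2}T/\sqrt N$. Up to constants, that family of guarantees is thus exactly the black-box frontier. In particular, a black-box conversion with $R(1)=O(n(\beta T)^{2/3})$ has $R(\alpha)=\Omega(\min\{T,\alpha n(\beta T)^{2/3}\})$. With a relaxation, Theorem 4.2 replaces the factor $\alpha$ by $\alpha^{2/3}$.

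Next we remove the black-box restriction.

**Theorem 4.7.** *Fix a rational $\delta\in(0,1]$. There are families $C_\varphi$ of sets of equal size, indexed by Boolean formulas $\varphi$, with polynomial-time algorithms for membership, for a $2$-barycentric spanner, and for a $(1+\delta)$-oracle $A_\varphi$, such that the following holds.*

*Let $a,b>0$ satisfy $a+2b<2$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized player that receives $\varphi$ and $T$ and runs in time $\mathrm{poly}(|\varphi|,T)$ has both*

- *regret at most $\mathrm{poly}(|\varphi|)\,T^a$ whenever $A_\varphi$ is exact, and*
- *$(1+\delta)$-regret at most $\mathrm{poly}(|\varphi|)\,T^b$ for every $\varphi$.*

*Proof.* For every fixed $\varepsilon>0$, there are binary codes of polynomial, even length $m$ with polynomial-time encoding and list decoding from agreement $1/2+\varepsilon$. Reed–Solomon codes concatenated with Hadamard codes are an example [9]. Take $\varepsilon=\delta/8$ and $\kappa=\beta=1$ in the construction, and define
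$$C_\varphi=C_0\cup\{h_z:\ z\text{ encodes a satisfying assignment of }\varphi\}.$$
Membership is tested by decoding, and Proposition 3 supplies the spanner.

On input $w$, the oracle computes the vector $y$ of Lemma 4.3. It list-decodes the at most $m+1$ words $(\operatorname{sign}(y(i)-\theta))_{i\in[m]}$ for $\theta\in[-1,1]$, with $\operatorname{sign}(0)=1$. It returns the cheapest among $A_0(w)$ and the vectors $h_z\in C_\varphi$ that it finds.

For uniform $\theta$, the word has mean $y$. So each exposed $z$ agrees with one of the words in at least a $1/2+\delta/8$ fraction of positions. Every exposed member of $C_\varphi$ is therefore found, and $A_\varphi$ is a $(1+\delta)$-oracle. It is exact when $\varphi$ is unsatisfiable.

Suppose the player exists, and let $M=\mathrm{poly}(|\varphi|)\ge1$ bound both prefactors. Put $K=\lceil100MT^a\rceil$, and let $L$ be the least even integer that is at least $5\sqrt K$. Since $a/2+b<1$, we can choose $T$ polynomial in $|\varphi|$ with $4LMT^{b-1}\le1/10$. Simulate the $K$-run under the reference losses, and accept if it is halted by a $(K+1)$-th probe or a hidden decision.

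If $\varphi$ is unsatisfiable, no hidden decision is available, and the expected number of probes is at most $4MT^a$. We accept with probability at most $0.04$.

If $\varphi$ is satisfiable, let $z$ encode a satisfying assignment. Under the $z$-losses, the expected total loss is at most $MT^b$. A run that is not halted pays at least $\ell T\ge T/(4L)$. Hence $\Pr_z[\text{accept}]\ge0.9$. By (5),
$$\Pr\nolimits_*[\text{accept}]\ge0.81\,e^{-16/25}>0.4 .$$
Repeating the simulation decides satisfiability in BPP. □

Finally we bound what a relaxation can achieve. An *LP solver* for $P$ returns a minimizer of $w^\top x$ over $P$ for any $w\in\mathbb R^n$. The algorithm of [19] and ours use $P$ only for projections and linear minimization over its intersection with a box in spanner coordinates. An LP solver provides these to any desired precision [8].

**Theorem 4.8.** *Let $\alpha\ge1+\delta$. Consider a relaxation-based conversion that may know $\alpha$, accesses $P$ only through an LP solver, and is within budget when calls to the oracle and the solver are counted together. There is an instance with a zero-loss decision on which its expected total loss is*
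$$\Omega\big(\min\{T,\ n(\alpha\beta T)^{2/3}\}\big).$$

*Proof.* Let $V_0$ consist of $C_0$ and all vectors $d_I/\alpha$, and let $V_z=V_0\cup\{h_z\}$. Define
$$P_z=(\operatorname{conv}V_z+\mathbb R^n_+)\cap[0,\kappa]^n,$$
and define $P_0$ from $V_0$ in the same way. For $w\ge0$ we have $w^\top A_z(w)\le\min_{c\in C_0}w^\top c$ and $w^\top A_z(w)\le\alpha w^\top h_z$. So $A_z$ is an $\alpha$-oracle based on $P_z$. Likewise $A_0$ is an $\alpha$-oracle based on $P_0$.

To minimize an arbitrary $w$ over $P_z$, minimize its positive part $w^+$ over $V_z$, and then raise to $\kappa$ the coordinates where $w$ is negative. If $w^+$ does not expose $z$, the minimum over $V_z$ is attained in $V_0$. In that case we let the solver give the same answer as for $P_0$.

Apply Lemma 4.4 to $(C_0,A_0,P_0)$ with $K=\lceil n(\alpha\beta T)^{2/3}\rceil$. With probability at least $3/4$, its $K$-run coincides with the $K$-run on $(C_z,A_z,P_z)$. The conversion then either plays more than $K$ probes or stays in $C_0$ for all $T$ trials. Its expected loss is at least
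$$\tfrac34\min\{K/2,\ \ell T\}=\Omega\big(\min\{T,\ n(\alpha\beta T)^{2/3}\}\big).$$
Averaging fixes $z$ and the loss sequence. □

## 5. Concluding Remarks

A player with a black box can be unable to tell an exact oracle from one that withholds a good decision. It must then use the same amount of exploration in both cases, and we have determined the resulting trade-off. A relaxation reveals when more exploration is needed, which removes the cost of not knowing $\alpha$.

Two questions remain. Theorem 4.8 rules out $\mathrm{poly}(n)\sqrt T$ regret with polynomially many calls to an LP solver, but it does not cover conversions that inspect the constraints of $P$. Also, our lower bounds for large $\alpha$ use vectors outside $\{0,1\}^n$, so they do not settle the best dependence on a large ratio for set families.

## Appendix

Propositions 1 and 2 use the spanner coordinates of Section 3. The first is a form of the Frank–Wolfe projection of [13] that makes no use of $\alpha$.

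**Proposition 1.** *Let $r=\|y\|+\rho$. With at most $16r^4/\xi^2+1$ oracle calls, one can compute $(x,\mu)$ satisfying (1) and $\|x-e_1\|\le\|y-e_1\|$.*

*Proof.* Let $W^*$ be the dual cone of $W$, and start with $V=\{e_1\}$. Repeat the following step. Let $x$ be the projection of $y$ onto $\operatorname{conv}V+W^*$, and put $w=x-y$. The optimality condition gives $w\in W^{**}=W$, so we may query $c=A(w)$. If $w^\top(x-c)\le\xi/2$, stop. Otherwise add $c$ to $V$.

At termination, $x\in\bar c+W^*$ for the mean $\bar c$ of a distribution $\mu$ on $V$. This is the first part of (1). For $u\in\mathcal U$ we have $w^\top u\ge w^\top c\ge w^\top x-\xi/2$. Hence
$$\|y-u\|^2=\|w\|^2+\|x-u\|^2+2w^\top(u-x)\ge\|x-u\|^2-\xi .$$
Also $\|x-e_1\|\le\|y-e_1\|$, because we project onto a convex set containing $e_1$.

In every step, $\|w\|\le r$ and $\|x-c\|\le2r$. If we do not stop, put $\lambda=\xi/(8r^2)\le1$. The point $x+\lambda(c-x)$ belongs to the next set, and its squared distance from $y$ is at most
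$$\|w\|^2-\lambda\xi+4\lambda^2r^2=\|w\|^2-\frac{\xi^2}{16r^2}.$$
This can happen at most $16r^4/\xi^2$ times. □

**Proposition 2.** *For $\|G\|\le T$, the routine $\mathrm{Sample}(G)$ can be implemented with polynomially many calls.*

*Proof.* We follow the approach of [11, 12], using two known facts.

- An exact linear optimization oracle for a rational polytope yields, in polynomial time, a membership test and a decomposition of any rational point into vertices returned by the oracle [8].
- Suppose that a convex body has a membership test, contains a known ball of radius $r$, and lies in a ball of radius $R$. Then a density proportional to $e^{-G^\top x}$ on it can be sampled within total variation distance $\varepsilon$ in time $\mathrm{poly}(n,R/r,R\|G\|,1/\varepsilon)$ [16].

Suppose that $C$ is homogeneous and $A$ is exact. In spanner coordinates, $\mathbf 1^\top c=1$ on $C$, and $\mathbf 1$ lies in the interior of $W$. Adding a large multiple of $\mathbf 1$ moves any objective into $W$ without changing its minimizers. So $A$ optimizes over $\operatorname{conv}C$ in every direction. This body contains the standard simplex and lies in the ball of radius $\rho$, so both facts apply within its affine hull.

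Draw polynomially many independent approximate samples from $\psi$. By Hoeffding's inequality, with probability at least $1-T^{-2}$ every entry of their empirical first and second moments is within $1/(n^2T)$ of its value under $\psi$. Replace each sample by its decomposition, and let $\nu$ be the resulting mixture. This preserves the mean. By Jensen's inequality, it can only increase the second-moment matrix. Thus (3) holds.

On any other instance, run the same procedure with the same limit on its steps. If it exceeds the limit or fails to produce a distribution on playable decisions, return the point mass at $e_1$. □

**Proposition 3.** *The set $C_0$ is homogeneous and contains a $\beta$-barycentric spanner for $C_0\cup\{h_z:z\in\{\pm1\}^m\}$. When $\beta=1$, a $2$-barycentric spanner for this set can be found inside $C_0$ in polynomial time.*

*Proof.* For homogeneity, take $\omega(i,\pm1)=1/(\kappa m)$ and $\omega(i,0)=\big(1-1/(\beta\kappa m)\big)/(m-1)$.

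The decoys span the $m$-dimensional space generated by the vectors $e_{i,+1}+e_{i,-1}$. Choose $m$ decoys spanning a parallelepiped of maximum volume. By Cramer's rule, they form a $1$-barycentric spanner for the decoys. Add the $2m$ probes. Their differences give the vectors $e_{i,+1}-e_{i,-1}$. The vectors $\sum_{j\ne i}e_{j,0}$ span the remaining $m$ coordinates. So we have a basis of $\mathbb R^{3m}$. For any $I$ of size $m/2$,
$$h_z=\frac{d_I+d_{[m]\setminus I}}{2\kappa}+\frac\beta2\sum_iz(i)\,(p_{i,+1}-p_{i,-1}).$$
Thus $h_z$ has coefficients of absolute value at most $1$ on the chosen decoys and $\beta/2$ on the probes.

Linear optimization over the decoys amounts to sorting. The algorithm of [1] therefore finds a $2$-barycentric spanner for them in polynomial time, and the same identity proves the last claim. □

**Proposition 4.** *Inequality (5) holds.*

*Proof.* Let $f(j)=\max\{0,\min\{j,L-j\}\}$ and $F=\sum_jf(j)^2$. Since $\sum_jf(j)=L^2/4$, the Cauchy–Schwarz inequality gives $F\ge L^3/16$. Put $\pi_0(j)=f(j)^2/F$, $\pi_1(j)=\pi_0(j-1)$ and $\bar\pi=(\pi_0+\pi_1)/2$.

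After a fixed affine change, the feedback from a probe has law $\pi_0$ or $\pi_1$ under the $z$-losses, and law $\bar\pi$ under the reference losses. Feedback from decoys is the same in both cases. For $k\in\{0,1\}$,
$$\sum_{j=1}^L\frac{\pi_k(j)^2}{\bar\pi(j)}=1+\sum_{j=1}^L\frac{(\pi_0(j)-\pi_1(j))^2}{2(\pi_0(j)+\pi_1(j))}\le1+\sum_{j=1}^L\frac{(f(j)-f(j-1))^2}F\le1+\frac{16}{L^2}.$$

Let $\Lambda_t$ be the likelihood ratio of the first $t$ trials of the $K$-run, and let $k_t\le K$ count the probes observed. The last display shows that $\Lambda_t^2(1+16/L^2)^{-k_t}$ is a supermartingale under $\Pr_*$. Hence the final ratio $\Lambda$ satisfies $\mathbb E_*\Lambda^2\le e^{16K/L^2}$. By the Cauchy–Schwarz inequality,
$$\Pr\nolimits_z[E]=\mathbb E_*[\Lambda\mathbf 1_E]\le e^{8K/L^2}\sqrt{\Pr\nolimits_*[E]} .\qquad\square$$
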